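# Plug-in level set estimation from projection measurements: Pointwise guarantees and the benefit of added noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to estimate a level set of an image from $K$ random projections is to reconstruct the image by total variation (TV) regularization and threshold the result. This paper determines the worst-case accuracy of that method, up to logarithmic factors, for matrices with independent subGaussian entries. Consider images of bounded variation and level sets of bounded perimeter. On noiseless data the excess risk can be of order $K^{-1/2}$ for every value of the regularization parameter. If Gaussian noise is first added to the same data, the excess risk is of order $K^{-1}$, simultaneously at all such levels. No method using $K$ linear measurements does better, even if the measurements are exact and chosen adaptively. The upper bound follows from an oracle inequality that also covers rough images, and it comes with an error bound at every pixel. The proof combines a leave-a-region-out argument with an induction over spatial scales.

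## 1. Introduction

In many imaging tasks the object of interest is the region where an image $f$ exceeds a level $\gamma$, while the instrument records only linear projections of $f$. Krishnamurthy, Bajwa and Willett [1] proposed to estimate this region directly from the backprojected data. They distrusted "plug-in" methods, which reconstruct and then threshold, because a small total error says little about the error near one particular contour.

Nevertheless, the TV plug-in method was the most accurate one in their experiments. They left its analysis open, together with lower bounds for the problem and the value of adaptive measurements. This paper addresses these three questions for two-dimensional images.

### 1.1 Problem formulation

Let $\Omega$ be the periodic $n\times n$ pixel grid, with $n$ a power of two. Put $N=n^2$ and $L=\log N$. We observe

$$y=Af+\sigma w\in\mathbb R^K,\qquad A=G/\sqrt K. \tag{1}$$

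The image $f\in\mathbb R^\Omega$ is fixed. The entries of $G$ are independent, with mean zero, variance one and subGaussian norm at most $c_s$. Gaussian and random-sign matrices are both allowed. The vector $w\sim\mathcal N(0,I_K)$ is independent of $G$.

For $x\in\mathbb R^\Omega$ and $T\subset\Omega$, write

$$\mathrm{TV}(x)=\sum_{\text{edges }ij}|x_i-x_j|,\qquad P(T)=\mathrm{TV}(1_T),\qquad x(T)=\sum_{i\in T}x_i .$$

The target is $S^*_\gamma=\{i:f_i>\gamma\}$. As in [1, 2], the error of a set $S$ is its excess risk

$$\varepsilon_\gamma(S)=\frac1N\sum_{i\in S\triangle S^*_\gamma}|f_i-\gamma| .$$

The plug-in estimate is $\hat S_\gamma=\{i:\hat f_i>\gamma\}$, where $\hat f$ is any minimizer of

$$J(x)=\tfrac12\|y-Ax\|^2+\tau\,\mathrm{TV}(x). \tag{2}$$

Unmarked norms are Euclidean. The constants $c,C>0$ depend only on $c_s$, and throughout $N$ exceeds a threshold depending only on $c_s$. No attempt is made to optimize powers of $L$.

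## 2. Our contribution and relation with previous work

For images with $|f_i|\le1$ and $\mathrm{TV}(f)\le n$, and level sets of perimeter $O(n)$, we obtain the following worst-case rates up to logarithmic factors.

| Method | Excess risk |
|---|---|
| TV plug-in on noiseless projections, best $\tau$ | $K^{-1/2}$ |
| TV plug-in after noise is added to those projections | $K^{-1}$ |
| Best method using $K$ adaptive, noiseless linear measurements | $K^{-1}$ |

For images of smoothness $\beta\in[0,1]$, the last two entries become $K^{-(1+\beta)/2}$. We also bound the error at each pixel in terms of the behavior of $f$ near that pixel.

### 2.1 Previous work on level set estimation and total variation

Willett and Nowak [2] developed the minimax theory for direct observations. The bound for projections in [1] has an additional term $\mu(A)\|f\|_1$, where $\mu(A)$ is the coherence. For a Gaussian matrix and pixel values of order one, this term is at least of order $N/\sqrt K$. Soni and Haupt [3] proposed a box-constrained TV plug-in method and evaluated it numerically.

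Compressed sensing guarantees for TV, such as [4, 5, 6], control global norms of $\hat f-f$ and its gradient. For the class in the table, such bounds give excess risk of order $K^{-1/2}$. Theorem 3 shows that this is the true rate on noiseless data.

More is known for denoising, where $A=I$. Hütter and Rigollet [7] prove oracle inequalities for the squared error, and Zhang [8] obtains elementwise and level set bounds. Convergence of level sets as the noise vanishes is established in [9] and, for a fixed operator under a source condition, in [10]. The density argument in Lemma 4 is a discrete version of the classical one used in those two papers. To our knowledge, Theorem 2 is the first spatially adaptive pointwise guarantee for (2) with compressive random measurements.

### 2.2 Relationship with previous work on debiasing

The idea that $\hat f$ plus a multiple of the backprojected residual behaves like $f$ plus white noise comes from message passing [11] and debiasing. Bellec and Zhang [12] prove asymptotic normality of linear functionals of this kind for general convex penalties. Their design is Gaussian with $N/K$ bounded, and when $N>K$ their general result assumes strong convexity. Leave-one-out methods for non-Gaussian designs, as in [13], use a smooth, strongly convex objective.

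Here $N/K$ may be polynomially large, the design need not be rotation invariant, and the penalty is neither smooth, separable nor strongly convex. We leave out whole regions on which $\hat f$ is nearly constant, and we identify those regions by induction.

## 3. Plug-in level set estimation from projection measurements

Define

$$h=\hat f-f,\qquad r=y-A\hat f,\qquad \xi=h+A^Tr .$$

Then $\hat f+A^Tr=f+\xi$ is a corrected proxy for $f$. Replacing $\hat f$ by zero gives the proxy $A^Ty$ of [1], and replacing it by an estimate of the mean gives their projected mean subtraction.

In this section we assume that $L^{23}\le K\le N$, that $\sigma>0$ and $\tau=L^3\sigma$, and that some $g\in\mathbb R^\Omega$ satisfies

$$\|f-g\|^2+\tau\,\mathrm{TV}(g)\le K\sigma^2L^{-15}. \tag{3}$$

Condition (3) is a lower bound on the noise level, so it can always be enforced by adding noise.

**Theorem 1 (Concentration of the corrected proxy).** *With probability at least $1-N^{-2}$, for every minimizer $\hat f$, every $T\subset\Omega$ and every $s\in\mathbb R$,*

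$$|\xi(T)|\le\frac1{10}\Big(\sum_{i\in T}|f_i-s|+\tau P(T)+\frac{4\tau|T|}{n}\Big). \tag{4}$$

Although $\hat f$ depends on all of $A$, the right side involves the values of $f$ only on $T$. There is no coherence term.

### 3.1 Performance analysis

Let $W_\ell(i)$ be the square of side $2\ell+1$ centered at pixel $i$.

**Theorem 2 (Oracle inequality and pointwise error).** *On the event of Theorem 1 the following hold.*

*(a) For every level $\gamma$,*

$$\varepsilon_\gamma(\hat S_\gamma)+\frac\tau N P(\hat S_\gamma)\le\frac54\min_{S\subset\Omega}\Big\{\varepsilon_\gamma(S)+\frac\tau NP(S)\Big\}+\frac{\tau}{2n}.$$

*(b) For every pixel $i$ and every integer $1\le\ell\le n/4$,*

$$\min_{W_\ell(i)}f-\frac{C\tau}{\ell}\le\hat f_i\le\max_{W_\ell(i)}f+\frac{C\tau}{\ell}.$$

Averaging direct observations $f_j+\mathcal N(0,\sigma^2)$ over $W_\ell(i)$ leaves noise of order $\sigma/\ell$. Part (b) matches this up to logarithms, at all pixels and window sizes at once.

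For example, suppose $|f-\gamma|\ge\Delta$ everywhere and $C\tau/\Delta<\ell\le n/4$. Then every misclassified pixel lies within distance $\ell$ of the true boundary, however rough $f$ is on either side of it.

## 4. Performance improvement via added noise

For $0\le\beta\le1$, let $\mathcal F_\beta$ consist of all $f\in[-1,1]^\Omega$ such that for every $m\ge1$ there is a $g$ with

$$\|f-g\|\le nm^{-\beta},\qquad \mathrm{TV}(g)\le nm^{1-\beta}.$$

Thus $\mathcal F_0=[-1,1]^\Omega$, and $\mathcal F_1$ consists of the bounded images with $\mathrm{TV}(f)\le n$. Up to a constant factor, the intermediate classes contain the Hölder-$\beta$ images.

Suppose that the instrument has noise level $\sigma_0\ge0$. Add independent Gaussian noise to $y$ to raise the level to

$$\sigma=\max\{\sigma_0,\;2L^{18}nK^{-(1+\beta)/2}\},$$

and solve (2) with $\tau=L^3\sigma$.

**Corollary 1 (Performance with added noise).** *Let $L^{23}\le K\le N$ and $f\in\mathcal F_\beta$. With probability at least $1-N^{-2}$, for every $\gamma$,*

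$$\varepsilon_\gamma(\hat S_\gamma)\le CL^{21}\Big(\frac{\sigma_0}{n}+K^{-(1+\beta)/2}\Big)\Big(1+\frac{P(S^*_\gamma)}n\Big).$$

For $|\gamma|\le1$ the excess risk is at most $2$, so the same rate holds in expectation. The next theorem shows that no choice of $\tau$ can replace the added noise.

**Theorem 3 (Failure on noiseless data).** *Let $L^{23}\le K\le N/L^9$. There are $f\in\mathcal F_1$ and $\gamma\in(0,1)$ with $P(S^*_\gamma)\le n$ for which the following holds with probability at least $0.9$ when $y=Af$. For every $\tau>0$, every minimizer of (2) satisfies*

$$\varepsilon_\gamma(\hat S_\gamma)\ge cL^{-11}K^{-1/2}.$$

*The same holds for every minimizer of $\mathrm{TV}(x)$ subject to $Ax=y$.*

The image in Theorem 3 has a plateau next to a ramp. The ramp can be deformed in more than $K$ directions without changing the total variation. The program can therefore lower the plateau and cancel the resulting misfit inside the ramp at no cost.

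**Theorem 4 (Lower bound for all measurement schemes).** *Let $1\le K\le N/L^2$. Let $\hat S$ be produced by any randomized procedure from $K$ exact linear measurements of $f$, possibly chosen adaptively. Then*

$$\sup_{f\in\mathcal F_\beta:\;P(S_0^*)\le4n}\mathbb E\,\varepsilon_0(\hat S)\ge c\,(KL)^{-(1+\beta)/2}.$$

*In model (1) with noise level $\sigma_0\le n$, this supremum is also at least $c\sigma_0/n$.*

Corollary 1 is therefore minimax optimal up to logarithmic factors.

## 5. Proofs of theorems and corollaries

### 5.1 Preliminaries

"With high probability" means with failure probability at most $N^{-10}$. For a bounded set $\mathcal T$, let $\omega(\mathcal T)$ be its Gaussian width, and put

$$\Gamma(\mathcal T)=\omega(\mathcal T)+\sqrt L\,\sup_{x\in\mathcal T}\|x\|.$$

We use two standard results. Each holds with high probability for a fixed $\mathcal T$.

- *Matrix deviation* [14]: $\sup_{x\in\mathcal T}\big|\|Ax\|-\|x\|\big|\le C\Gamma(\mathcal T)/\sqrt K$.
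- *Talagrand's comparison inequality* [15, §8.6]: if $X$ has independent centered coordinates of subGaussian norm $O(1)$, then $\sup_{x\in\mathcal T}|\langle X,x\rangle|\le C\Gamma(\mathcal T)$.

The side of a dyadic square $Q$ is denoted $\ell_Q$. For a square $W$, the quantities $\mathrm{TV}(x;W)$ and $P(T;W)$ count only edges inside $W$. A set or vector is *local* if it is supported in a square of side less than $n$.

**Lemma 1.**

*(a) If $T$ lies in a square of side $k<n$, then $4\sqrt{|T|}\le P(T)$ and $4|T|\le kP(T)$. Every local $x$ satisfies $\|x\|\le \mathrm{TV}(x)/4$.*

*(b) If $W$ is a square of side $k$ and $\bar x_W$ is the mean of $x$ on $W$, then*

$$\sum_{i\in W}|x_i-\bar x_W|\le Ck\,\mathrm{TV}(x;W),\qquad P(T\cap W)\le 3P(T;W)+4|T\cap W|/k .$$

*(c) If $x$ has mean zero or is local, then $x=\sum_Ra_R1_R$, summed over dyadic squares, with $\sum_R|a_R|\ell_R\le CL\,\mathrm{TV}(x)$.*

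*Proof.* (a) If $T$ meets $a$ rows and $b$ columns, then $|T|\le ab$ and $P(T)\ge2(a+b)$. Integrating over level sets gives the claim for $x$.

(b) For the first inequality, join each pair of pixels by a row segment and a column segment, and average. For the second, each row or column of $W$ that meets $T$ is either full or contains a cut edge.

(c) Let $a_R=\bar x_R-\bar x_{R'}$, where $R'$ is the parent of $R$. By (b), $|a_R|\ell_R\le C\,\mathrm{TV}(x;R')$. Sum over the $O(L)$ scales. The remaining coefficient $a_\Omega=\bar x_\Omega$ satisfies $|a_\Omega|n\le\|x\|$, which (a) controls for local $x$. ∎

Fix a subspace $E$ of dimension at most two that contains the constants. By Lemma 1(c), the set

$$\{x+e:\ \bar x_\Omega=0,\ e\in E,\ L^{3/2}\mathrm{TV}(x)+L^{1/2}\|e\|\le1\}$$

has $\Gamma\le C$. Apply matrix deviation to this set, and apply the comparison inequality to $A^Tw$ conditionally on $w$. With high probability, for all mean-zero $x$ and all $e\in E$,

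$$\sqrt K\,\big|\|A(x+e)\|-\|x+e\|\big|+|\langle w,A(x+e)\rangle|\le C\big(L^{3/2}\mathrm{TV}(x)+L^{1/2}\|e\|\big). \tag{5}$$

In particular, $\|Au\|\le\mathrm{TV}(u)$ for every local $u$.

Let $\nabla$ be the edge difference operator. Optimality in (2) gives

$$A^Tr=\tau\nabla^Tp,\qquad \|p\|_\infty\le1,\qquad p_e=\operatorname{sign}(\nabla\hat f)_e\ \text{ whenever }(\nabla\hat f)_e\ne0. \tag{6}$$

Hence $|\langle A^Tr,x\rangle|\le\tau\,\mathrm{TV}(x)$ for all $x$.

### 5.2 Proof of Theorem 1 (Concentration of the corrected proxy)

Put $D=\sigma\sqrt K L^{-7}$. Since $K\ge L^{23}$, we have $D\ge L^{3/2}\tau$. We work on the event (5) with $E=\operatorname{span}(1,f-g)$.

#### The global error

**Lemma 2.** $\|h\|\le D/4$ *and* $\|Ah\|\le D/4$.

*Proof.* Let $D_0=D/\sqrt L$, so that the right side of (3) is $D_0^2$. Put $t=\mathrm{TV}(\hat f)+\mathrm{TV}(g)$. The inequality $J(\hat f)\le J(g)$ gives

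$$\tfrac12\|Ah\|^2+\tau t\le\tfrac12\|A(f-g)\|^2+2\tau\mathrm{TV}(g)+\sigma\langle w,A(\hat f-g)\rangle .$$

The constant component of $\hat f-g$ has norm at most $\|h\|+D_0$. By (5), the right side is therefore at most

$$CD_0^2+C\sigma L^{3/2}t+C\sigma\sqrt L\,(\|h\|+D_0).$$

Since $\tau=L^3\sigma$ and $\sigma\sqrt L\le D_0$, it follows that $\|Ah\|^2+\tau t\le CD_0(D_0+\|h\|)$. Applying (5) to $h$ now yields

$$\|h\|\le\|Ah\|+\frac{C}{\sqrt K}\big(L^{3/2}t+\sqrt L(\|h\|+D_0)\big)\le C\sqrt{D_0(D_0+\|h\|)}+CL^{-9}(D_0+\|h\|).$$

Thus $\|h\|$ and $\|Ah\|$ are at most $CD_0\le D/4$. ∎

#### Leaving out a region

The next lemma controls $\xi$ on a fixed region where $\hat f$ is close to a fixed constant.

**Lemma 3.** *Fix a local set $Z$, a number $s$ and a unit vector $v$ supported on $Z$. Put $u=(\hat f-s)1_Z$. Outside an event of probability $N^{-8}$, every minimizer with $\mathrm{TV}(u)\le D$ satisfies*

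$$|\langle v,\xi\rangle|\le CL^{-7/2}\Big(\sum_i|v_i||f_i-s|+\mathrm{TV}(u)\Big)+CL^{-5/2}\tau .$$

*Proof.* The vector $d=(s-f)1_Z$ is deterministic, and $h1_Z=d+u$. If $\mathrm{TV}(u)\le D$, then $\|d\|\le D$ by Lemmas 1(a) and 2. We may therefore assume that $\|d\|\le D$. Define

$$b=\frac d{\sigma\sqrt K},\qquad V=w-Gb,\qquad X=Gv,\qquad a(x)=A\big((x-f)1_{Z^c}\big).$$

Then $\|b\|\le L^{-7}$. With high probability, $\|Ad\|\le2D$, $\|w\|\le2\sqrt K$, $\max_k|V_k|\le C\sqrt L$ and $\|V\|^2=K(1+O(L^{-7}))$.

If $x=s$ on $Z$, then $y-Ax=\sigma V-a(x)$. So the problem restricted to such $x$ depends on the columns in $Z$ only through $V$.

*Step 1: near-minimizers of the restricted problem have small width.* Let

$$\mathcal X=\{x:\ x=s\text{ on }Z,\ \|a(x)\|\le4D\},\qquad \mathcal K_\rho=\{a(x):\ x\in\mathcal X,\ J(x)\le\inf_{\mathcal X}J+\rho^2\},$$

where $\rho$ ranges over the $O(L)$ values $\tau,2\tau,4\tau,\dots$ not exceeding $4D$. Condition on $G$ and set

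$$F(\zeta)=\sup_{x\in\mathcal X}\Big\{\sigma\langle\zeta-Gb,a(x)\rangle-\tfrac12\|a(x)\|^2-\tau\mathrm{TV}(x)\Big\}.$$

This function is $4D\sigma$-Lipschitz. At $\zeta=w$ the expression in braces equals $\frac12\sigma^2\|V\|^2-J(x)$. Hence, for an independent standard Gaussian vector $w'$ and any $\eta>0$,

$$\sigma\eta\,\omega(\mathcal K_\rho)\le\rho^2+\mathbb E_{w'}F(w+\eta w')-F(w). \tag{7}$$

Take $\eta=L^{7/2}\rho/(\sigma\sqrt K)<1$ and $\phi=\arcsin\eta$, and let $w_t=w\cos t+w'\sin t$. The Lipschitz bound gives

$$F(w+\eta w')-F(w_\phi)\le4D\sigma\eta^2\|w\|.$$

For the remaining difference we use the Maurey–Pisier argument [16]. We have $F(w_\phi)-F(w)=\int_0^\phi\langle\nabla F(w_t),\dot w_t\rangle\,dt$, and $\dot w_t$ is a standard Gaussian vector independent of $w_t$. By Jensen's inequality, this difference is subGaussian with norm at most $CD\sigma\eta$, and so is its expectation over $w'$. That expectation is thus at most $CD\sigma\eta\sqrt L$ with high probability. Substituting in (7),

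$$\omega(\mathcal K_\rho)\le\frac{\rho^2}{\sigma\eta}+CD\eta\sqrt K+CD\sqrt L\le C\sqrt K\big(L^{-7/2}\rho+\sigma\sqrt L\big). \tag{8}$$

*Step 2: the law of $X$ given $V$.* Condition on $V$ and on the columns outside $Z$. This fixes the sets $\mathcal K_\rho$, and the coordinates of $X$ remain independent.

Consider row $k$. Write $Y=(Gb)_k$ and $\nu=V_k$, where $|\nu|\le C\sqrt L$. Relative to its original law, the row restricted to $Z$ has conditional density

$$\lambda(Y)/\mathbb E\lambda(Y),\qquad\text{where }\lambda(t)=e^{-\nu t-t^2/2}.$$

The variable $Y$ has subGaussian norm $O(L^{-7})$. Hence $\mathbb E\lambda(Y)=1+O(L^{-13/2})$ and $\mathbb E\lambda(Y)^2\le C$. By Cauchy–Schwarz, $X_k$ has conditional subGaussian norm $O(1)$.

To compute the conditional mean, fix $i\in Z$ and let $Y'=Y-b_iG_{ki}$. Since $G_{ki}$ is centered and independent of $Y'$,

$$\mathbb E[G_{ki}\lambda(Y)]=b_i\int_0^1\mathbb E\big[G_{ki}^2\,\lambda'(Y'+tb_iG_{ki})\big]dt=-b_i\big(\nu+O(L^{-6})\big).$$

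The last step uses $|\lambda'(t)+\nu|\le C|t|(1+\nu^2+t^2)e^{|\nu t|}$ and Hölder's inequality. Consequently $X=\bar X+\tilde X$, where $\tilde X$ is conditionally centered and

$$\bar X_k=-\langle v,b\rangle V_k+O(L^{-6})\sum_i|v_ib_i| . \tag{9}$$

Apply the comparison inequality conditionally to $\tilde X$ and the set $\sigma V-\mathcal K_\rho$. Together with (8), this gives, with high probability for each $\rho$,

$$\sup_{a\in\mathcal K_\rho}|\langle\tilde X,\sigma V-a\rangle|\le C\sqrt K\big(L^{-7/2}\rho+\sigma\sqrt L\big). \tag{10}$$

*Step 3: comparison with $\hat f$.* The vector $x=\hat f-u$ equals $s$ on $Z$. Also $a(x)=Ah-Ad-Au$ has norm at most $4D$, so $x\in\mathcal X$. By (6),

$$J(x)-J(\hat f)\le\langle r,Au\rangle+\tfrac12\|Au\|^2+\tau\mathrm{TV}(u)\le\big(\tau+\mathrm{TV}(u)\big)^2 .$$

Since $J(\hat f)\le\inf_{\mathcal X}J$, the vector $a=a(x)$ lies in $\mathcal K_\rho$ for one of our values $\rho\le2(\tau+\mathrm{TV}(u))$.

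Now $r=\sigma V-a-Au$, and therefore

$$\langle v,A^Tr\rangle=\frac{\langle\bar X,\sigma V-a\rangle}{\sqrt K}+\frac{\langle\tilde X,\sigma V-a\rangle}{\sqrt K}-\langle Av,Au\rangle .$$

We have $\langle V,\sigma V-a\rangle=\sigma K(1+O(L^{-7}))$ and $\|\sigma V-a\|\le2\sigma\sqrt K$. By (9), the first term equals $-\langle v,d\rangle+O(L^{-6})\sum_i|v_id_i|$. The second term is bounded by (10).

For the third term, Bernstein's inequality gives, with high probability,

$$|\langle Av,A1_R\rangle-\langle v,1_R\rangle|\le C\ell_R\sqrt{L/K}\qquad\text{for all dyadic }R.$$

By Lemma 1(c), it follows that $\langle Av,Au\rangle=\langle v,u\rangle+O(L^{-10})\mathrm{TV}(u)$.

Finally, $\langle v,d+u\rangle=\langle v,h\rangle$ and $\sigma\sqrt L=L^{-5/2}\tau$. Adding the three estimates proves the lemma. ∎

#### From control of the proxy to control of the reconstruction

For the rest of this subsection, rescale so that $\tau=1$. Fix $s$, put $m_i=|f_i-s|$, and let $\theta=10^{-3}$. Call a set $W$ *controlled* if

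$$|\xi(T)|\le\tfrac14\big(P(T)+m(T)\big)\qquad\text{for all }T\subset W.$$

Let $H>0$ and $U=\{\hat f\ge s+H\}$, and let $T\subset U$ lie in a controlled set. Write $e(T)$ for the number of edges between $T$ and $U\setminus T$. By (6), $(A^Tr)(T)\ge P(T)-2e(T)$. On the other hand, $A^Tr=\xi-h$, and $h_i\ge H-(f_i-s)$ on $T$. Combining these facts gives

$$\tfrac34P(T)+H|T|\le2e(T)+\tfrac54\sum_{i\in T}(f_i-s)_+ . \tag{11}$$

The mirror inequality holds for $U=\{\hat f\le s-H\}$, with $(s-f_i)_+$ on the right.

**Lemma 4.** *Let $1\le\ell\le n/4$, and let $W_\ell(i)$ be controlled. Suppose that for each $1\le j\le\ell$ there is a set $B_j$ with*

$$P(B_j)+\sqrt{|B_j|}+\sum_{W_j(i)\setminus B_j}(f-s)_+\le10\theta j .$$

*Then $\hat f_i\le s+C/\ell$. The mirror statement also holds.*

*Proof.* Suppose $H=\hat f_i-s>0$. Let $u_j=|U\cap W_j(i)|$ and $T_j=(U\cap W_j(i))\setminus B_j$. A pixel outside $W_j(i)$ has at most one neighbor inside it, so $e(T_j)\le u_{j+1}-u_j+P(B_j)$. By (11) and Lemma 1(a),

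$$3\sqrt{|T_j|}+H|T_j|\le2(u_{j+1}-u_j)+20\theta j,\qquad \sqrt{|T_j|}\ge\sqrt{u_j}-10\theta j .$$

If $u_j\ge j^2/9$, these inequalities give $u_{j+1}-u_j\ge0.47j\ge(2j+1)/9$. Since $u_1\ge1$, induction yields $u_\ell\ge\ell^2/9$, and hence $|T_\ell|\ge\ell^2/10$. As $u_{\ell+1}-u_\ell\le16\ell$, the first inequality gives $H\le C/\ell$. ∎

#### The regions to be left out

Whole squares will not serve as the regions $Z$, because $f$ may have many small, deep features that $\hat f$ reproduces. We remove such features by a deterministic stopping rule based on a Frostman-type capacity.

For a dyadic square $Q$, define

$$\operatorname{cap}(Q)=\min_{\mathcal R}\Big\{\sum_{R\in\mathcal R}\ell_R+m\big(Q\setminus\textstyle\bigcup\mathcal R\big)\Big\},$$

where $\mathcal R$ ranges over families of dyadic subsquares of $Q$. Call $Q$ *saturated* if $\operatorname{cap}(Q)=\ell_Q$. The capacity of an unsaturated square is the sum of the capacities of its children, or $m_i$ if the square is the pixel $i$.

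For $\ell_Q\le n/4$, the *neighbors* of $Q$ are the nine dyadic squares of the same size that form the tripled square $3Q$. They include $Q$ itself. Let $\operatorname{cap}(3Q)$ be the sum of their capacities. Call $Q$ *good* if $\operatorname{cap}(3Q)<\theta\ell_Q$, and *bad* otherwise. All neighbors of a good square are unsaturated.

Let $Z(Q)$ be $Q$ with all its bad dyadic subsquares removed. These sets do not depend on $A$ or $w$.

**Lemma 5.**

*(a) $m(Z(Q)\cap R)\le\theta\ell_R$ for every dyadic $R$.*

*(b) $P(Z(Q))\le CL\ell_Q$.*

*(c) If $Q$ is bad, then $|T\cap3Q|/\ell_Q\le C\big(P(T;3Q)+m(T\cap3Q)\big)$ for every $T$.*

*Proof.* (a) If $R$ is bad, then $Z(R)$ is empty. If $R$ is good, then it is unsaturated, and induction on its size gives $m(Z(R))\le\operatorname{cap}(R)\le\theta\ell_R$. For $R\subset Q$, use $Z(Q)\cap R\subset Z(R)$. For $R\supset Q$, use $\ell_Q\le\ell_R$.

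(b) We may assume that $Q$ is good. Let $Q'$ be a maximal bad subsquare of $Q$, and let $R$ be a neighbor of $Q'$. Every strict ancestor of $R$ of side at most $\ell_Q$ is a neighbor of a good ancestor of $Q'$, so it is unsaturated. By additivity, the capacities of all such $R$ of one size sum to at most $\operatorname{cap}(3Q)<\theta\ell_Q$.

Each $R$ is a neighbor of at most nine squares $Q'$. Hence the maximal bad subsquares of one size have total side length at most $9\ell_Q$. Sum over the $O(L)$ sizes.

(c) If $T$ fills at most half of $3Q$, the claim follows from Lemma 1(b). Otherwise, Lemma 1(b) shows that $B=3Q\setminus T$ satisfies $P(B)\le CP(T;3Q)$. Each connected component of $B$ has diameter at most its perimeter. So $B$ can be covered by dyadic squares of side at most $\ell_Q$ whose total side length is at most $CP(B)$. Therefore

$$\theta\ell_Q\le\operatorname{cap}(3Q)\le CP(T;3Q)+m(T\cap3Q).$$

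Since $|T\cap3Q|/\ell_Q\le9\ell_Q$, the claim follows. ∎

#### Induction over scales

For a given nonempty $T$, the right side of (4) is minimized at a median of $f$ on $T$. It therefore suffices to treat the at most $N$ values of $s$ taken by $f$. Apply Lemma 3 to two deterministic families:

- $Z=\{i\}$, $s=f_i$ and $v=1_{\{i\}}$, for every pixel $i$;
- $Z=Z(Q)$ and $v$ proportional to a nonzero $1_{Z(Q)\cap R}$, for every such $s$, every good $Q$ and every dyadic $R$.

There are $O(N^3)$ cases. All of them hold, together with (5), with probability at least $1-N^{-2}$. The rest of the proof is deterministic.

In the first family, $\mathrm{TV}(u)=4|h_i|\le D$ by Lemma 2, and $|h_i|\le|\xi_i|+4$ by (6). Lemma 3 then gives

$$|\xi_i|\le CL^{-5/2}\qquad\text{for every }i. \tag{12}$$

Fix $s$. We prove, for $\ell=1,2,4,\dots,n/4$, the statement

$$|\xi(T)|\le\tfrac1{10}\big(P(T)+m(T)+|T|/\ell\big)\qquad\text{for all }T\subset\Omega. \tag{$\mathrm I_\ell$}$$

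The case $\ell=n/4$ is the theorem, and the case $\ell=1$ follows from (12).

Assume $(\mathrm I_\ell)$ with $2\ell\le n/4$. By Lemma 1(a), every square of side at most $5\ell$ is controlled. Let $Q$ be a good square with $\ell_Q\le2\ell$, and put $Z=Z(Q)$ and $u=(\hat f-s)1_Z$.

*The reconstruction is nearly constant on $Z$.* Let $i\in Z$ and $1\le j\le\ell_Q$. The dyadic square $Q'\ni i$ with side in $[j,2j)$ is good, and $W_j(i)\subset3Q'$. Let $B_j$ be the union of optimal families for the nine neighbors of $Q'$. Then

$$P(B_j)+\sqrt{|B_j|}+m(W_j(i)\setminus B_j)\le5\operatorname{cap}(3Q')\le10\theta j .$$

Lemma 4 and its mirror image give $\|u\|_\infty\le C/\ell_Q$.

For $H>0$, the set $T=\{u\ge H\}$ has $e(T)\le P(Z)$. By (11) and Lemma 5(a,b), $P(T)\le CL\ell_Q$. The same bound holds for $\{u\le-H\}$. Integrating over $0<H\le C/\ell_Q$ gives

$$\mathrm{TV}(u)\le CL\le D .$$

*The proxy error is small on $Z$.* Lemma 3 now applies. With Lemma 5(a), it gives $|\xi(Z\cap R)|\le CL^{-5/2}\ell_R$ for every dyadic $R$. Expand $1_{T\cap Q}$ by Lemma 1(c) and multiply by $1_Z$. This yields

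$$|\xi(T\cap Z(Q))|\le CL^{-3/2}P(T\cap Q)\qquad\text{for every }T. \tag{13}$$

*Summation.* Call a good square a *root* if it has side $2\ell$, or if it is smaller and has a bad parent. Starting from a good pixel, pass to successive ancestors for as long as they are good and have side at most $2\ell$. This shows that the sets $Z(Q)$ of the roots, together with the bad pixels, partition $\Omega$.

By (12), (13) and Lemma 1(b),

$$|\xi(T)|\le CL^{-3/2}\sum_Q\Big(P(T;Q)+\frac{|T\cap Q|}{\ell_Q}\Big),$$

where the sum runs over roots and bad pixels. The roots of side $2\ell$ contribute at most $P(T)+|T|/(2\ell)$ to the sum.

Every other $Q$ is bad or has a bad parent, and we apply Lemma 5(c) to that bad square. Tripled squares of one size have bounded overlap, so these terms contribute at most $CL(P(T)+m(T))$. Altogether,

$$|\xi(T)|\le CL^{-1/2}\Big(P(T)+m(T)+\frac{|T|}{2\ell}\Big).$$

The constant does not depend on $\ell$. For large $N$ this is $(\mathrm I_{2\ell})$, which completes the induction. ∎

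### 5.3 Proofs of Theorem 2 and Corollary 1 (Performance analysis)

Write $\hat S=\hat S_\gamma$, and let $\Phi(S)=N\varepsilon_\gamma(S)+\tau P(S)$. For any $S$,

$$N\big(\varepsilon_\gamma(\hat S)-\varepsilon_\gamma(S)\big)=\langle1_{\hat S}-1_S,\gamma-f\rangle\le\langle1_{\hat S}-1_S,h\rangle .$$

By (6), $(A^Tr)(\hat S)=\tau P(\hat S)$ and $(A^Tr)(S)\le\tau P(S)$. Since $h=\xi-A^Tr$, we obtain

$$\Phi(\hat S)-\Phi(S)\le\xi(\hat S\setminus S)-\xi(S\setminus\hat S). \tag{14}$$

Apply (4) with $s=\gamma$ to both sets, and use $P(\hat S\setminus S)+P(S\setminus\hat S)\le P(\hat S)+P(S)$. The right side of (14) is then at most $\frac1{10}(\Phi(\hat S)+\Phi(S)+4\tau n)$. Rearranging proves (a).

For (b), rescale to $\tau=1$. By (4) and Lemma 1(a), $W_\ell(i)$ is controlled for every $s$. Apply Lemma 4 with $s=\max_{W_\ell(i)}f$ and $B_j=\emptyset$. The lower bound is symmetric.

For Corollary 1, take $m=\sqrt K$ in the definition of $\mathcal F_\beta$. With the chosen $\sigma$, each term on the left of (3) is at most half of the right side. Now use (a) with $S=S^*_\gamma$. ∎

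### 5.4 Proof of Theorem 3 (Failure on noiseless data)

Let $q$ be a power of two with $n/(2L^4)<q\le n/L^4$. Index the pixels by $(i,j)\in\{1,\dots,n\}^2$, and let $M=(q,2q]^2$ and $S^*=[1,2q]^2\setminus M$. Define

$$f=1\text{ on }S^*,\qquad f_{ij}=\frac34-\frac{i+j-2q}{4q}\text{ on }M,\qquad f=0\text{ elsewhere}.$$

Each of the first $2q$ rows and the first $2q$ columns has variation $2$. Thus $\mathrm{TV}(f)=P(S^*)=8q\le n$, and $f\in\mathcal F_1$. With high probability, $\|Af\|\le4q$ and (5) holds.

*An exact fit with smaller variation.* Let $m$ be a power of two with $C_0\sqrt K\le m<2C_0\sqrt K$, for a large constant $C_0$. Then $m\le q$. Divide $M$ into $m^2$ cells of side $k=q/m$. On cell $a$, let $\psi_a$ be the $\ell_\infty$ distance to the complement of the cell, and set $\psi_a=0$ elsewhere. This function is 1-Lipschitz, and $\|\psi_a\|\ge ck^2$.

Let $B$ be the matrix with columns $B_a=A\psi_a/\|\psi_a\|$. The entries of $\sqrt KB$ are independent, centered and subGaussian, with variance one. Hence $\mathbb E|\langle B_a,z\rangle|\ge c/\sqrt K$ for unit vectors $z$. Symmetrization and contraction give

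$$\mathbb E\sup_{\|z\|=1}\big|\|B^Tz\|_1-\mathbb E\|B^Tz\|_1\big|\le4m .$$

By Markov's inequality, with probability at least $0.95$,

$$\|B^Tz\|_1\ge cm^2/\sqrt K-80m\ge\sqrt K\qquad\text{for all unit }z.$$

By duality, every $z\in\mathbb R^K$ then equals $Bt$ for some $t$ with $\|t\|_\infty\le\|z\|/\sqrt K$. This is a Kashin representation; see [17].

Take $z=\eta Af$ with $\eta=c_0/\sqrt K$, and put $\varphi=\sum_at_a\psi_a/\|\psi_a\|$. Across any edge, $\varphi$ changes by at most

$$\frac{C\eta q}{\sqrt Kk^2}\le\frac1{8q},$$

provided $c_0$ is small. In particular $\|\varphi\|_\infty\le1/8$.

The vector $x=(1-\eta)f+\varphi$ satisfies $Ax=y$. Along each of the first $2q$ rows and columns it decreases monotonically from $1-\eta$ to $0$. Hence $\mathrm{TV}(x)=8q(1-\eta)$.

*Consequences for a minimizer.* Let $\hat f$ be any of the minimizers in the theorem. Comparison with $x$ gives $\mathrm{TV}(\hat f)=8q(1-\Delta)$ for some $\Delta\in[\eta,1]$. Comparison with $(1-\Delta)f$, which has the same variation, gives $\|Ah\|\le4q\Delta$. For the equality-constrained problem this bound is trivial. Since $\mathrm{TV}(h)\le16q$, inequality (5) yields

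$$\|h\|\le2\|Ah\|+CL^{3/2}\mathrm{TV}(h)/\sqrt K\le CL^{3/2}q\Delta . \tag{15}$$

The variation of $\hat f$ along a row or column is at least twice the difference between its mean on the first $q$ pixels and its mean on the last $n-2q$ pixels. Sum this bound over the first $2q$ rows and columns, and apply Cauchy–Schwarz to the pixels outside $[1,2q]^2$. We get

$$8q(1-\Delta)\ge8q-\frac4q\sum_{S^*}(-h)_+-4\sqrt{\frac q{n-2q}}\,\|h\| .$$

By (15), the last term is at most $CL^{-1/2}q\Delta\le4q\Delta$. Therefore $\sum_{S^*}(-h)_+\ge q^2\Delta$.

Let $T=\{i\in S^*:h_i\le-\Delta/6\}$. Since $|S^*|=3q^2$, the set $T$ carries at least $q^2\Delta/2$ of this sum. Cauchy–Schwarz and (15) give $|T|\ge cq^2/L^3$.

Finally, set $\gamma=1-\eta/6$, which depends on neither $A$ nor $\tau$. Then $S^*_\gamma=S^*$, and every pixel of $T$ is misclassified. Thus

$$\varepsilon_\gamma(\hat S_\gamma)\ge\frac{\eta|T|}{6N}\ge cL^{-11}K^{-1/2}.\qquad∎$$

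The exponent $1/2$ is exact. For any $f\in\mathcal F_1$ and noiseless data, let $\tau\le n/K$. Then $J(\hat f)\le J(f)$ gives $\|Ah\|^2\le2N/K$ and $\mathrm{TV}(h)\le2n$. The first inequality in (15) then gives $\varepsilon_\gamma(\hat S_\gamma)\le\|h\|/n\le CL^{3/2}K^{-1/2}$.

### 5.5 Proof of Theorem 4 (Lower bound)

We adapt the argument of Arias-Castro, Candès and Davenport [18], with a random background in place of measurement noise.

Let $\lambda=6\sqrt L$, and let $m$ be the least power of two with $m^2\ge8\lambda^2K$. Then $m\le n$. Divide $\Omega$ into $m^2$ equal square cells. Form a set $I$ by including each cell independently with probability $p=1/(2m)$. On cell $a$, set

$$f=\frac{m^{-\beta}}{6\lambda}\,\vartheta_a,\qquad\vartheta_a=-\lambda+2\lambda1_{\{a\in I\}}+\zeta_a,$$

where the $\zeta_a$ are independent standard Gaussian variables.

Let $\mathcal G$ be the event that $\max_a|\zeta_a|\le\lambda/2$ and $|I|\le m$. Then $\mathbb P(\mathcal G^c)\le2N^{-7/2}+e^{-m/6}\le p/4$. On $\mathcal G$:

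- the level set $S^*_0$ is the union $S_I$ of the cells in $I$, so its perimeter is at most $4n$;
- $m^{-\beta}/12\le|f|\le m^{-\beta}/4$ everywhere, and $\mathrm{TV}(f)\le nm^{1-\beta}$;
- $f\in\mathcal F_\beta$, as we see by taking $g=0$ at resolutions up to $m$ and $g=f$ at higher resolutions.

Each measurement is a linear functional of $\vartheta$. By Gram–Schmidt, we may assume that the adaptively chosen vectors $v_1,\dots,v_K\in\mathbb R^{m^2}$ are orthonormal. Given $I$ and the past, the $k$th answer is Gaussian with mean $\langle v_k,\mathbb E[\vartheta\mid I]\rangle$ and variance one.

Let $\mathbb P_I$ be the law of the transcript given $I$. For $a\notin I$, the chain rule gives

$$\mathrm{KL}(\mathbb P_I\,\|\,\mathbb P_{I\cup\{a\}})=2\lambda^2\,\mathbb E_I\sum_kv_{k,a}^2 .$$

Average over a uniformly chosen cell $a$, and over $I$ conditioned on $a\notin I$. The result is at most $2\lambda^2K/((1-p)m^2)\le1/2$. By Pinsker's inequality, the average total variation distance between the two laws is at most $1/2$.

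Given the labels of the other cells, a pixel in cell $a$ is misclassified with probability at least $p$ times one minus this distance. Hence $\mathbb E|\hat S\triangle S_I|/N\ge p/2$, and

$$\mathbb E\big[\varepsilon_0(\hat S)1_{\mathcal G}\big]\ge\frac{m^{-\beta}}{12}\Big(\frac p2-\frac p4\Big)=\frac{m^{-1-\beta}}{96}.$$

This proves the first claim.

For the second claim, assume $\sigma_0>0$ and consider the constant images $f=\pm\sigma_0/(2n)$. The two laws of $(A,y)$ have Kullback–Leibler divergence $1/2$, and the level sets are $\Omega$ and $\emptyset$. One of the two images therefore has expected excess risk at least $\sigma_0/(8n)$. ∎

## 6. Relationship with direct methods

Inequality (14) says that $\hat S_\gamma$ minimizes

$$\sum_{i\in S}(\gamma-z_i)+\tau P(S),\qquad z=\hat f+A^T(y-A\hat f).$$

The plug-in estimate is thus a penalized empirical risk minimizer, like the estimator of [1], but it is applied to a proxy from which the estimated interference has been removed. Theorem 1 shows that, under (3), reusing the data to estimate this interference costs at most logarithmic factors.

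The concern in [1] about plug-in methods is justified on noiseless data. In Theorem 3 the level set error is as large as the root-mean-square reconstruction error, up to logarithms. With added noise the rate improves from $K^{-1/2}$ to $K^{-1}$. By Theorem 4, neither a direct method nor a sequential design can improve it further in the worst case, apart from logarithms.

## 7. Conclusion

For subGaussian projections, a single TV reconstruction estimates all level sets of bounded perimeter at the minimax rate, up to logarithms, and adapts to the local regularity of the image. This requires sufficiently noisy data, and without noise the same method can lose a polynomial factor for every choice of its tuning parameter.

The results concern anisotropic TV on a periodic planar grid, matrices with independent entries, and Gaussian noise. The amount of added noise depends on $\beta$. The logarithmic factors are large, so the theorems establish rates rather than practical constants. A data-driven noise level, higher dimensions, and structured operators such as Fourier or tomographic projections remain open.
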